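# The FIR Penalty of Channel Shortening on Bandlimited Channels: Vanishing Loss, Cyclotomic Targets and the Failure of the Monic Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the symbol error rate, at high SNR and in arbitrarily long blocks, of an IIR linear equalizer followed by a Viterbi detector with an $L$-tap target. For every finite constellation, and every nonzero channel whose magnitude response is bounded and continuous almost everywhere, such receivers approach the minimum-distance error exponent as $L\to\infty$. Stopbands are allowed, so the result covers faster-than-Nyquist signaling at every rate. The proof also shows that maximum-likelihood detection attains this exponent. The remaining results concern PAM. On a channel with a stopband, the monic MMSE design has an error floor for every $L$. If the passband is $|\omega|\le\pi\tau$, a target without a floor must satisfy cyclotomic constraints and has at least $(6/\pi^2-o(1))\tau^{-2}$ taps as $\tau\to0$. For the ideal lowpass channel this is tight up to a logarithmic factor. For that channel with binary inputs and $0.81\le\tau<1$, the best $L$-tap receiver loses exactly a fraction $(2+o(1))\ln L/(\pi^2\tau L)$ of the exponent.

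**Index Terms**—Intersymbol interference, channel shortening, partial response, target design, error floor, faster-than-Nyquist signaling.

## I. Introduction

A channel shortening receiver filters the output of an intersymbol interference (ISI) channel and then runs the Viterbi algorithm for a short target [1]. Venkataramani and Erden [2] asked whether the customary minimum mean-squared error (MMSE) criterion gives the best detection performance. For IIR targets they found a family of lossless designs that contains the monic MMSE design. For FIR targets they estimated the loss, which they called the FIR approximation penalty, by keeping one error event and treating the residual ISI as Gaussian. The monic design was nearly optimal in their example. Rusek and Prlja [3] later derived the design that maximizes the achievable rate for Gaussian inputs. It is the monic design with a correction to the branch metric.

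These results leave a basic question open: *can a finite target approach the error exponent of maximum-likelihood (ML) detection, and how fast?* The difficult channels are those with a stopband. No FIR filter vanishes on an interval, so some residual ISI always remains, and the Gaussian estimate in [2] predicts an error floor for every fixed design. The standard example is faster-than-Nyquist (FTN) signaling [4], for which reduced trellis receivers are still being studied [5].

We show that the floor can be avoided and that the penalty tends to zero. Only finitely many two-sided difference sequences are invisible to the channel, and they are all periodic. If the target annihilates them, the residual ISI can be made small relative to the distance of every error sequence at once. The monic target has no zeros on the unit circle, so it cannot do this.

The same argument determines the exponent of ML detection. Forney's bound [6] was shown to converge for FIR channels by Foschini [7], and was extended to classes of infinite responses by Wyner [8] and Verdú [9]. We know of no earlier proof that covers a stopband. The results of Mazo [4] and of Mazo and Landau [10] on FTN concern the minimum distance itself.

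Three ideas are borrowed. The periodicity of finite-valued sequences with a spectral gap is due to Szegő and Helson, and we use the form proved in [11]. Equalization to an integer target is the integer-forcing method of Ordentlich and Erez [12]. Small integer polynomials go back to Hilbert and Fekete [13], and were recently applied to bandlimited signals in [14].

Section II describes the receivers. Section III proves that the penalty vanishes, and Section IV treats MMSE designs. Section V gives the target length and the exact penalty for lowpass channels. Section VI contains examples.

### A. Definitions and Notation

A sequence $a$ has transform $A(\omega)=\sum_n a_ne^{-jn\omega}$, and $D=e^{-j\omega}$. Convolution is written $a\star b$, and $\ddot a_n=a_{-n}^*$. We write $\langle a,b\rangle=\sum_n a_n^*b_n$, $\|a\|$ for the $\ell^2$ norm and $\|a\|_1$ for the $\ell^1$ norm. The unit pulse at time $k$ is $\delta_k$. Frequency integrals use $d\mu=d\omega/2\pi$. The Gaussian tail function is $Q_g$, and the $n$th cyclotomic polynomial is $\Phi_n$.

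### B. ISI Channel Model

The receiver observes the whole sequence
$$y=h\star x+w. \tag{1}$$
The symbols $x_0,\dots,x_{M-1}$ are independent and uniform on a constellation $\mathcal C$ of $m\ge2$ points, and $x_n=0$ otherwise. Let $x_{\max}=\max_{c\in\mathcal C}|c|$. The noise is white and Gaussian with variance $\sigma^2$ per real dimension. Throughout, $H$ is bounded and $h\neq0$.

In Sections II and III the system may be real or complex. In the real case all auxiliary spectra are chosen even, so that the filters are real. From Section IV on, the system is real and $\mathcal C$ is $m$-PAM, symmetric about zero and with unit spacing.

An *error sequence* is a nonzero, finitely supported sequence with entries in $\mathcal D=\mathcal C-\mathcal C$. The minimum distance is $d_{\min}=\inf_e\|h\star e\|$, taken over error sequences.

## II. Sequence Detection with an FIR Target

**Definition 1.** A *design of length $L$* is a pair $(p,q)$, where $p\ne0$ has finite energy, $q=\ddot q$, and $q_k=0$ for $|k|\ge L$. Its detector minimizes
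$$J(x')=\langle x',q\star x'\rangle-2\Re\langle x',p\star y\rangle$$
over $x'\in\mathcal C^M$.

The minimization uses a trellis with $m^{L-1}$ states. An equalizer $f$ and a target $g$ with the Euclidean metric give $p=\ddot g\star f$ and $q=\ddot g\star g$. Our constructions have this classical form. Our lower bounds hold for the larger class in Definition 1.

Put $r=p\star h$ and $s=q-r$. For an error sequence $e$, let $x^+=x+e/2$. Direct expansion, as in [2, App. A], gives
$$J(x+e)-J(x)=\Re\langle e,r\star e\rangle+2\Re\langle e,s\star x^+\rangle-2\Re\langle\ddot p\star e,w\rangle. \tag{2}$$

Let $\mathsf{SER}_M$ be the expected fraction of wrong symbols, and let $\mathsf{SER}_\infty=\liminf_{M\to\infty}\mathsf{SER}_M$. Our upper bounds hold for all $M$, and our lower bounds hold for $\mathsf{SER}_\infty$.

**Definition 2.** The *effective distance* $d_L$ is the supremum of those $d\ge0$ for which designs of length $L$ achieve $\sup_M\mathsf{SER}_M\le e^{-d^2/8\sigma^2}$ for all small $\sigma$. The designs may depend on $\sigma$ but not on $M$.

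If $e$ has $k$ nonzero entries, the usual genie argument reduces detection to a test between $x$ and $x+e$. Every detector therefore satisfies
$$\mathsf{SER}_\infty\ge m^{-k}Q_g\big(\|h\star e\|/2\sigma\big). \tag{3}$$
In particular $d_L\le d_{\min}$. The FIR penalty is the ratio $d_{\min}^2/d_L^2$.

## III. Targets That Approach the ML Exponent

We first convert pairwise bounds into a bound that is uniform in $M$. The counting is in the spirit of [7].

**Lemma 1.** Let $g\ne0$ have length $L$, and let $d_g=\inf_e\|g\star e\|$. Suppose that a detector satisfies
$$\Pr(\hat x-x=e\mid x)\le e^{-\lambda\|g\star e\|^2}$$
for all $x$ and $e$. Then $\mathsf{SER}_M\le\kappa e^{-\lambda d_g^2}$, where $\kappa$ depends only on $g$ and $\mathcal C$.

*Proof:* Cut $e$ into components wherever consecutive nonzero entries are at least $L$ apart. The energy $\|g\star e\|^2$ is additive over components.

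A component spanning $\ell$ positions has at least $\ell/L$ nonzero entries. For each such entry, $x_n+e_n\in\mathcal C$ has probability at most $1-1/m$. The component is thus compatible with $x$ with probability at most $\rho^\ell$, where $\rho=(1-1/m)^{1/L}$. These events are independent for different components.

The entries of $g\star e$ lie in a fixed finite set $\mathcal V\ni0$. Choose $t>0$ and $\lambda_0$ so that $\rho e^tZ<1$, where $Z=\sum_{v\in\mathcal V}e^{-\lambda_0|v|^2}$. The map $e\mapsto g\star e$ is injective. For $\lambda\ge\lambda_0$, summing over components that start at time $0$ gives
$$\Sigma:=\sum_e(\rho e^t)^{\ell(e)}e^{-\lambda\|g\star e\|^2}\le e^{-(\lambda-\lambda_0)d_g^2}\sum_{\ell\ge1}(\rho e^t)^\ell Z^{\ell+L-1}.$$
The last series converges.

Let $N_e$ be the number of symbol errors. Distinct components start at distinct times, so $\mathsf E\,e^{tN_e}\le(1+\Sigma)^M$. Jensen's inequality gives $\mathsf{SER}_M\le\Sigma/t$. Taking $\kappa\ge e^{\lambda_0d_g^2}$ covers $\lambda<\lambda_0$. ∎

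### A. The Null Polynomial

Let $\Omega$ be a nonempty open set of frequencies. Call $e\in\mathcal D^{\mathbb Z}$ a *null sequence* if $\psi\star e=0$ whenever $\Psi$ is smooth with compact support in $\Omega$.

We use the Szegő–Helson theorem [11, Thm. 4 and its proof]. It states that a sequence with values in a finite set, whose spectrum misses an open arc, is periodic. The period is bounded in terms of the set and the arc.

The null sequences therefore have a common period. Each is a linear combination of sequences $\zeta^n$, with $\zeta$ a root of unity. The *null polynomial* of $\Omega$ is
$$A=\prod_\zeta(1-\zeta D),$$
where the product is over the roots that occur in some null sequence. The filter $a$ annihilates every null sequence, and $A$ has no zero in $\Omega$.

**Lemma 2.** There are a compact set $K\subset\Omega$ and a constant $C$ such that every error sequence satisfies
$$\|a\star e\|_1\le C\int_K|E|^2d\mu. \tag{4}$$

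*Proof:* The set $\mathcal X=\{e\in\mathcal D^{\mathbb Z}:(a\star e)_0\ne0\}$ is compact in the product topology and contains no null sequence. So each $e\in\mathcal X$ has $(\psi\star e)_0\ne0$ for some smooth $\Psi$ supported in $\Omega$. Since $\psi$ is summable, $(\psi\star e)_0$ is continuous in $e$.

By compactness, there are finitely many such filters $\psi^{(i)}$ and a constant $c>0$ with $\sum_i|(\psi^{(i)}\star e)_0|^2\ge c$ on $\mathcal X$. Applying this to all shifts of an error sequence gives
$$c\,\#\{n:(a\star e)_n\neq0\}\le\sum_i\|\psi^{(i)}\star e\|^2.$$
The entries of $a\star e$ are uniformly bounded. Parseval's identity now gives (4), with $K$ the union of the supports of the $\Psi^{(i)}$. ∎

### B. Construction of the Equalizer and Target

Inequality (4) bounds an $\ell^1$ norm by an energy. This lets us control the worst-case residual ISI.

**Lemma 3.** Let $T^\circ\ge0$ have summable coefficients $t^\circ$, and put $R=|A|^2T^\circ$. Suppose that $R\le|H|^2$ and that, for some $\gamma>0$,
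$$\langle e,r\star e\rangle\ge\gamma\|a\star e\|_1$$
for all error sequences. Let $d_R^2=\inf_e\langle e,r\star e\rangle$. Let $T>0$ be a trigonometric polynomial of degree $n$ with
$$\theta:=2x_{\max}\|a\|_1\|t-t^\circ\|_1/\gamma<1 .$$
Then there are a target of length $n+\deg A+1$ and a bounded equalizer for which
$$\mathsf{SER}_M\le\kappa\exp\big(-(1-\theta)^4d_R^2/8\sigma^2\big)$$
for all $M$ and $\sigma$. The ML sequence detector satisfies the same bound.

*Proof:* Factor $T=|B|^2$ by the Fejér–Riesz theorem, and set
$$G=AB,\qquad F=\frac{R}{G^*H},$$
with $F=0$ where $R=0$. Then $|F|\le\sqrt{T^\circ}/|B|$ is bounded. We also have $PH=R$ and $s=\ddot a\star a\star(t-t^\circ)$.

Write $\mathcal E=\langle e,r\star e\rangle$. If $|z_n|\le2x_{\max}$ for all $n$, then
$$|\langle e,s\star z\rangle|\le\|a\star e\|_1\,\|t-t^\circ\|_1\,\|a\|_1\,2x_{\max}\le\theta\mathcal E.$$
Taking $z=2x^+$ shows that the noiseless part of (2) is at least $(1-\theta)\mathcal E$. Taking $z=e$ shows that
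$$(1-\theta)\mathcal E\le\|g\star e\|^2\le(1+\theta)\mathcal E.$$

Since $|P|^2\le R$, we have $\|\ddot p\star e\|^2\le\mathcal E$. The pairwise error probability is therefore at most $\exp(-(1-\theta)^2\mathcal E/8\sigma^2)$ for every $x$. The ML detector obeys this bound too, because $\|h\star e\|^2\ge\mathcal E$.

Apply Lemma 1 with $\lambda=(1-\theta)^3/8\sigma^2$ and $d_g^2\ge(1-\theta)d_R^2$. ∎

**Theorem 1.** Let $\mathcal C$ be any finite constellation. Let $|H|$ be bounded and continuous almost everywhere, with $h\ne0$. Then $d_{\min}>0$. For every $0<d<d_{\min}$ there are an FIR target, a bounded equalizer and a constant $\kappa$, all independent of $M$ and $\sigma$, such that
$$\mathsf{SER}_M\le\kappa e^{-d^2/8\sigma^2}.$$
Consequently $d_L\to d_{\min}$ as $L\to\infty$.

*Proof:* The lower semicontinuous envelope of $|H|^2$ equals $|H|^2$ almost everywhere. Let $\Omega$ be the open set on which the envelope is positive, and let $A$ be its null polynomial. The envelope is the increasing limit of smooth functions $R_k\ge0$ with compact support in $\Omega$.

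For some $k_0$, the function $R_{k_0}$ is positive on the set $K$ of Lemma 2. Hence $\langle e,r_k\star e\rangle\ge\gamma\|a\star e\|_1$ for all $k\ge k_0$, with one $\gamma>0$. The entries of $a\star e$ lie in a finite set, so $d_{\min}\ge d_{R_{k_0}}>0$.

For each $k\geq k_0$ the function $R_k/|A|^2$ is smooth and nonnegative. Truncating its Fourier series and adding a small constant makes $\theta$ in Lemma 3 as small as we wish. It remains to prove that $d_{R_k}\to d_{\min}$.

Let $\mathcal E_0>\sup_kd_{R_k}^2$, and choose error sequences $e^{(k)}$ with $\langle e^{(k)},r_k\star e^{(k)}\rangle\le\mathcal E_0$. The sequences $v^{(k)}=a\star e^{(k)}$ have a bounded number of nonzero entries. Pass to a subsequence on which the list of these entries is fixed, and each gap between them is constant or tends to infinity. Then $v^{(k)}$ is a sum of shifts of fixed finite sequences $u^{(1)},\dots,u^{(I)}$, whose separations tend to infinity.

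Fix $l$. Since $R_l\le R_k$ for $k\ge l$, the Riemann–Lebesgue lemma gives
$$\mathcal E_0\ge\lim_k\int\frac{R_l}{|A|^2}|V^{(k)}|^2d\mu=\sum_i\int\frac{R_l}{|A|^2}|U^{(i)}|^2d\mu .$$
Letting $l\to\infty$ yields $\sum_i\int|HU^{(i)}/A|^2d\mu\le\mathcal E_0$. In particular, each $HU^{(i)}/A$ is square integrable. A second use of the Riemann–Lebesgue lemma shows that $\|h\star e^{(k)}\|^2$ converges to this last sum. Hence $d_{\min}^2\le\mathcal E_0$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, the ML sequence detector satisfies
$$\lim_{\sigma\to0}\big(-8\sigma^2\ln\mathsf{SER}_\infty\big)=\lim_{\sigma\to0}\big(-8\sigma^2\ln\sup_M\mathsf{SER}_M\big)=d_{\min}^2 .$$

*Proof:* Combine (3) with the last statement of Lemma 3 and the proof of Theorem 1. ∎

## IV. Limitations of MMSE Equalization

From now on $\mathcal C$ is $m$-PAM. The next lemma shows that the worst data pattern governs the error rate at high SNR. The same principle underlies the analysis of linear multiuser detectors in [15].

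**Lemma 4.** Consider a design of length $L$ and an error sequence $e$ spanning $\ell$ positions. Let $W$ be a finite set containing the support of $e$. Let $x^+$ be supported on $W$, with $x_n^+\pm e_n/2\in\mathcal C$ for $n\in W$. Then
$$\mathsf{SER}_\infty\ge\frac{m^{-|W|}}{2(\ell+2L)}\,Q_g\!\left(\frac{\langle e,r\star e\rangle-2|\langle e,s\star x^+\rangle|}{2\sigma\|\ddot p\star e\|}\right). \tag{5}$$

*Proof:* Replacing $e$ by $-e$ if necessary, assume that $\langle e,s\star x^+\rangle\le0$. Shift $W$ to lie in the block. With probability $m^{-|W|}$ we have $x=x^+-e/2$ on $W$. The other symbols add an independent symmetric term to (2), which is nonpositive with probability at least $1/2$. So $J(x+e)<J(x)$ with probability at least $m^{-|W|}/2$ times the $Q_g$ term in (5).

In that event, $\hat x$ differs from $x$ somewhere within distance $L-1$ of the support of $e$. Otherwise $\hat x+e$ would be a valid input with $J(\hat x+e)-J(\hat x)=J(x+e)-J(x)<0$.

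Now sum over shifts. Each wrong symbol is counted at most $\ell+2L$ times. ∎

For $e=\delta_0$, we may choose the other entries of $x^+$ to be $\pm(m-1)/2$ with suitable signs. The numerator in (5) is then at most
$$r_0-(m-1)\sum_{k\in W\setminus\{0\}}|s_{-k}|. \tag{6}$$

Let $\sigma_x^2$ be the symbol variance. An *MMSE design* uses the MMSE equalizer for some target $g\ne0$, so that
$$P=\frac{|G|^2H^*}{|H|^2+\sigma^2/\sigma_x^2},\qquad Q=|G|^2-\beta .$$
Both $g$ and the real number $\beta$ may depend on $\sigma$. The design is *monic* if $g$ minimizes
$$\int\frac{\sigma^2|G|^2}{\sigma_x^2|H|^2+\sigma^2}\,d\mu \tag{7}$$
over causal $L$-tap filters with $g_0=1$. Allowing every $\beta$ covers the corrected metrics of [2] and [3].

**Theorem 2.** Fix $L$ and a PAM constellation.

(a) If $H$ vanishes on a set of positive measure, every monic design of length $L$ has $\liminf_{\sigma\to0}\mathsf{SER}_\infty>0$.

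(b) Suppose that $\int_{H\ne0}|G|^4|H|^{-2}d\mu=\infty$ for every nonzero $L$-tap filter $G$. Then every MMSE design of length $L$ has exponent zero, that is, $\sigma^2\ln\mathsf{SER}_\infty\to0$.

*Proof:* (a) Let $Z$ be the null set of $H$. The form (7) converges to the positive definite form $\int_Z|G|^2d\mu$, so the monic target converges to its monic minimizer $G_0$. This is the prediction error filter of a measure with infinite support, and it has no zero on the unit circle [16, Thm. 11.4.1].

The function $R$ converges in $L^2$ to $|G_0|^2\mathbf 1_{Z^c}$. The limit vanishes on $Z$ and is bounded away from zero on $Z^c$, and both sets have positive measure. It cannot agree almost everywhere with a continuous function, so its coefficients are not summable.

Hence there is a fixed $W$ for which (6) is negative for all small $\sigma$. Lemma 4 gives the floor.

(b) Scale the design so that $\|g\|=1$. Then $r_0\le1$. If $\|p\|$ stayed bounded along a sequence $\sigma\to0$, a convergent subsequence of targets and Fatou's lemma would contradict the hypothesis. So $\|p\|\to\infty$. Lemma 4 with $e=\delta_0$ gives $\mathsf{SER}_\infty\ge c\,Q_g(1/(2\sigma\|p\|))$ for a constant $c>0$, and the claim follows. ∎

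## V. Optimal FIR Targets for Lowpass Channels

To treat designs that vary with the noise level, we pass to a limiting design.

**Lemma 5.** Suppose that $\mathsf{SER}_\infty\to0$ along a sequence of noise levels and designs of length $L$. Let $d=0$, or let $d>0$ and suppose also that $\sigma\to0$ and $\mathsf{SER}_\infty\le e^{-d^2/8\sigma^2}$ along the sequence.

Then there are a symmetric $q$ supported on $|k|<L$ and a summable $r$ with $r_0=1$ such that, with $s=q-r$,
$$2|\langle e,s\star x^+\rangle|\le\langle e,r\star e\rangle-d\,\|\ddot r\star e\|/\|H\|_\infty \tag{8}$$
for every error sequence $e$ and every $x^+$ with $x^+\pm e/2\in\mathcal C^{\mathbb Z}$. The function $R$ vanishes on each closed arc of positive length on which $H$ vanishes. If $m=2$, then $q_0=0$.

*Proof:* If $m=2$, set $q_0=0$ in each design, which does not change the detector.

The prefactor in (5) depends only on $|W|$, $\ell$ and $L$. Far enough along the sequence, the numerator in (5) is therefore positive whenever $|W|\le2$ and $\ell\le L$.

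Taking $e=\delta_0$ gives $r_0>0$, and we scale the design so that $r_0=1$. The same choice gives $|s_k|\le1$ for all $k\ne0$. It also gives $|s_0|\le1$ when $m\ge3$, since we may then take $|x_0^+|\ge1/2$. Taking $e=\delta_0\pm\delta_k$ gives $|r_k+r_{-k}|\le2$ for $0<k<L$.

Since $q$ is symmetric, its entries are uniformly bounded, and so are those of $r$. Pass to a subsequence on which all entries converge.

For fixed $e$, $W$ and $x^+$, (5) shows that the numerator is eventually at least $(1-o(1))\,d\,\|\ddot p\star e\|$. Also $\|\ddot r\star e\|\le\|H\|_\infty\|\ddot p\star e\|$. Fatou's lemma gives (8) for $x^+$ truncated to any finite $W$ containing the support of $e$. By (6) the limit $s$ is summable, so the truncation can be removed.

Finally, bounded entrywise convergence of $r$ implies convergence of $R$ against smooth test functions. The limit $R$ is continuous, so it vanishes on the stated arcs. ∎

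**Remark 1.** Theorem 1 needs some regularity of $H$. Suppose that the null set of $H$ meets every interval in positive measure. By the proof of Lemma 5, a fixed design without a floor would have $R=PH$ continuous and $r_0>0$. This is impossible.

### A. The Shortest Target Without an Error Floor

**Lemma 6.** Let $g\ne0$ be an FIR filter with integer taps. Let $U$ be an even function with $0\le U\le1$ and $\|g\star u\|_1\le1/(2m)$. Suppose that $|H|$ is bounded away from zero where $U\ne1$. Then the target $g$ with the equalizer $F=G(1-U)/H$ satisfies $\sup_M\mathsf{SER}_M\le\kappa e^{-c/\sigma^2}$ for some $c>0$.

*Proof:* The sequence $v=g\star e$ has integer entries, so $\|v\|_1\le\|v\|^2$. The noiseless part of (2) equals $\|v\|^2+2\langle v,g\star u\star x\rangle$, which is at least $\|v\|^2/2$. Also $\|\ddot p\star e\|\le\|F\|_\infty\|v\|$. Apply Lemma 1 with $\lambda=1/(32\sigma^2\|F\|_\infty^2)$. ∎

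To check the hypothesis we use the Cauchy–Schwarz bound
$$\|b\|_1\le\|B\|_{L^2(\mu)}+2\|B'\|_{L^2(\mu)}. \tag{9}$$

For $0<\tau<1$, put $N=\lfloor2/\tau\rfloor$. If $m\ge3$, let $\mathcal S=\{2,\dots,N\}$. If $m=2$, let $\mathcal S$ be the same set without the odd primes greater than $N/2$.

**Theorem 3.** Let the input be $m$-PAM, and let $H$ vanish for $\pi\tau<|\omega|\le\pi$.

(a) Suppose that a fixed design has $\mathsf{SER}_\infty\to0$ as $\sigma\to0$. Then $Q$ takes a single value $\beta$ at all roots of unity whose order is in $\mathcal S$. If $m\ge3$, then $\beta=0$, so a target used with the Euclidean metric is divisible by $\Phi_2\Phi_3\cdots\Phi_N$.

(b) If $2(L-1)<\sum_{n\in\mathcal S}\deg\Phi_n$, there is a $c>0$ such that $\mathsf{SER}_\infty\ge c$ for all $\sigma$ and all designs of length $L$. Avoiding a floor thus requires $L\ge(6/\pi^2-o(1))\tau^{-2}$ as $\tau\to0$.

(c) If $|H|$ is bounded away from zero on $|\omega|\le\pi\tau/2$, then $d_L>0$ for some $L\le C\tau^{-2}\ln(2m/\tau)$, where $C$ is an absolute constant.

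*Proof:* Let $(q,r)$ be a limit from Lemma 5 with $d=0$. For a fixed design this is the design itself, up to scaling and the normalization of $q_0$ when $m=2$.

Fix $2\le n\le N$. Every $n$th root of unity other than $1$ lies in the closed stopband, where $R=0$. Hence $r\star x$ is constant for every $n$-periodic $x$.

Let $x,x'\in\mathcal C^{\mathbb Z}$ be $n$-periodic with equal sums over a period. Let $e$ be $x'-x$ restricted to $k$ full periods. Then $\langle e,r\star x\rangle=0$, and (8) gives
$$\langle e,q\star e\rangle+2\langle e,q\star x\rangle\ge0 .$$
Divide by $k$, let $k\to\infty$, and then exchange $x$ and $x'$. It follows that the cyclic form
$$\sum_{i,l\bmod n}\bar q_{i-l}\,x_ix_l,\qquad\bar q_i=\sum_{k\equiv i\ (\mathrm{mod}\ n)}q_k,$$
depends only on $\sum_ix_i$. This remains true after translating $\mathcal C$ to $\{0,\dots,m-1\}$.

The patterns $\delta_0+\delta_i$ show that $\bar q_i$ is the same for all $i\not\equiv0$. So $Q$ equals $\beta_n=\bar q_0-\bar q_1$ at every $n$th root of unity other than $1$.

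If $m\ge3$, the pattern $2\delta_0$ gives $\beta_n=0$. If $m=2$, note that $\beta_n=\beta_{n'}$ whenever $n'\ge2$ divides $n$. Thus $\beta_n=\beta_{2n}=\beta_2$ for $n\le N/2$. Every composite $n\le N$ has a divisor in that range, so it also has $\beta_n=\beta_2$. This proves (a).

For (b), suppose that no such $c$ exists. Then Lemma 5 supplies a limit, and the argument above applies to it. We claim that $Q\not\equiv\beta$.

Otherwise $q=0$, and (8) with $e=\delta_0$ gives $\sum_{k\ne0}|r_k|\le1$. On the stopband $\sum_{k\ne0}r_ke^{-jk\omega}=-1$. So $r_ke^{-jk\omega}=-|r_k|$ for every $k\neq0$ throughout an interval. This forces $r_k=0$ for all $k\ne0$, a contradiction.

Hence $Q-\beta$ has at most $2(L-1)$ zeros, which contradicts the hypothesis of (b). The asymptotic bound follows from $\sum_{n\in\mathcal S}\deg\Phi_n=(3/\pi^2+o(1))N^2$.

For (c) we use Fekete's argument. Let $\alpha=\pi\tau/4$ and $\rho=\cos^2(\alpha/2)\le e^{-\alpha^2/4}$. The monic Chebyshev polynomial of degree $k$ for $[-2,2\cos\alpha]$ is bounded there by $2\rho^k$. For polynomials of degree at most $n$, the change from monomials to this basis has determinant one.

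Minkowski's linear forms theorem gives a nonzero integer polynomial $\Pi$ whose $k$th Chebyshev coefficient has modulus at most $\rho^{n/2-k}$. Thus $|\Pi|\le\epsilon:=2(n+1)\rho^{n/2}$ on the interval.

Put $G=D^n\Pi(D+D^{-1})$, which has at most $2n+1$ integer taps. For $|\omega|\ge\alpha$ we have $|G|\le\epsilon$, and Markov's polynomial inequality gives $|G'|\le3n^2\epsilon$. Let $U$ be $0$ for $|\omega|\le\alpha$, $1$ for $|\omega|\ge2\alpha$, and linear in between. By (9),
$$\|g\star u\|_1\le(1+6n^2+2/\alpha)\,\epsilon .$$
This is at most $1/(2m)$ when $n$ is a sufficiently large absolute multiple of $\tau^{-2}\ln(2m/\tau)$. Lemma 6 completes the proof. ∎

### B. The Exact FIR Penalty

Let $H=\mathbf 1\{|\omega|\le\pi\tau\}$, with minimum distance $d_{\min}(\tau)$. This channel models sinc pulses sent at $1/\tau$ times the Nyquist rate. A single unit error has squared distance $\tau$.

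For binary inputs, Mazo and Landau [10] proved that $d_{\min}^2(\tau)=\tau$ down to a threshold of about $0.802$. We use only that the threshold is below $0.81$.

**Theorem 4.** Consider $m$-PAM on the ideal lowpass channel, with $m$ and $0<\tau<1$ fixed and $L\to\infty$.

(a) We have $d_L^2\le\tau-(2/\pi^2-o(1))\ln L/L$.

(b) If $2/\tau$ is not an integer, then $d_L^2\ge d_{\min}^2(\tau)-O(\ln L/L)$.

(c) If, in addition, $d_{\min}^2(\tau')=\tau'$ for all $\tau'$ in some interval $(\tau-\epsilon,\tau]$, then
$$d_L^2=\tau-\Big(\frac2{\pi^2}+o(1)\Big)\frac{\ln L}{L}. \tag{10}$$
In particular, (10) holds for binary inputs and $0.81\le\tau<1$.

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. The proofs also explain the loss. To suppress the worst-case residual ISI, the receiver must give up a band of width $(2/\pi)\ln L/L$ at each edge of the passband.

## VI. Examples

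*Two taps against every MMSE design.* Take $G=1+D$. Let $U$ equal $1$ within distance $\alpha$ of $\omega=\pi$, equal $0$ beyond distance $2\alpha$, and be linear in between. By (9), $\|g\star u\|_1=O(\sqrt\alpha)$. For a small enough $\alpha$ depending only on $m$, Lemma 6 gives $d_2>0$ whenever $|H|$ is bounded away from zero on $|\omega|\le\pi-\alpha$.

One such channel is $H(\omega)=\exp(-1/\cos^2(\omega/2))$. It also satisfies the hypothesis of Theorem 2(b) for every $L$. So two taps achieve a positive exponent, while every MMSE design of any fixed length has exponent zero. For a given $L$, the same holds for an FIR channel whose zeros on the unit circle are at least $L$ distinct points close to $\omega=\pi$.

*Forced partial response factors.* For 4-PAM and the Euclidean metric, Theorem 3(a) forces the following factors in a target without a floor.

| Bandwidth | Forced factor |
|---|---|
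| $2/3<\tau<1$ | $1+D$ |
| $1/2<\tau\le2/3$ | $(1+D)(1+D+D^2)$ |
| $2/5<\tau\le1/2$ | $(1+D)(1+D+D^2)(1+D^2)$ |

At $\tau=1/5$ the forced factor has degree $31$.

*Binary FTN.* For $0.81\le\tau<1$, the optimal penalty is asymptotic to about $0.88\ln L/(\tau L)$ dB by (10). By Theorem 2(a), the high-SNR penalty of the monic design is infinite for every $L$.

## VII. Summary

A linear equalizer and a finite target can approach the ML error exponent on every bounded channel with an almost everywhere continuous magnitude response. For PAM on a channel with a stopband, the monic MMSE design has an error floor at every target length. On lowpass channels, avoiding a floor imposes cyclotomic constraints on the target. For binary FTN with $0.81\le\tau<1$, the optimal penalty is given by (10).

These are high-SNR results for a fixed channel and a two-sided IIR equalizer. We have not estimated the constant $\kappa$, and the floors in Theorem 2 may be very low. The results are therefore consistent with the good performance of MMSE designs at moderate SNR. The logarithmic gap between parts (b) and (c) of Theorem 3 remains open.

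## Appendix A: Proof of Theorem 4(a)

Let $0<d<d_L$ and $\Delta=\tau-d^2$. We may assume that $\Delta\le\ln L/L$, since otherwise there is nothing to prove. All estimates below are uniform in such $d$. Write $\mathcal B=[-\pi\tau,\pi\tau]$.

*Reduction to a polynomial.* Take $(q,r)$ from Lemma 5, rescaled so that $\|r\|^2=\tau$. Since $R$ is supported on $\mathcal B$, we have $r_0\le\tau$. Inequality (8) with $e=\delta_0$ gives
$$\sum_{k\ne0}|s_k|\le r_0-d\sqrt\tau\le\Delta .$$
It follows that
$$\int_{\mathcal B}|R-1|^2d\mu=2\tau-2r_0\le2\sqrt\tau(\sqrt\tau-d)=(1+o(1))\Delta .$$

The even trigonometric polynomial $Y=Q-s_0$ has degree less than $L$ and satisfies $|Y-R|\le\Delta$. Therefore
$$|Y|\le\frac{\ln L}{L}\ \text{ off }\mathcal B,\qquad\int_{\mathcal B}|Y-1|^2d\mu\le(1+o(1))\Delta. \tag{11}$$

By Bernstein's inequality, $|Y|\ge\|Y\|_\infty/2$ on an interval of length $1/L$. If $\|Y\|_\infty\ge4$, this interval lies in $\mathcal B$, and (11) gives $\|Y\|_\infty=O(\sqrt{\ln L})$. So $\|Y\|_\infty\le\ln L$ for large $L$.

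*Growth near the band edge.* The entire function $\phi(z)=Y(\pi\tau-z/L)/\ln L$ satisfies $|\phi(z)|\le e^{|\Im z|}$. It also satisfies $|\phi|\le1/L$ on $[-cL,0]$, where $c=2\pi(1-\tau)$.

Put $b=(2/\pi)\ln L$. On $\mathcal O=\mathbb C\setminus((-\infty,0]\cup[b,\infty))$, define the harmonic function
$$u(z)=\Re\int_b^z\sqrt{\frac{b-\xi}{\xi}}\,d\xi ,$$
with the root positive on $(0,b)$. The root is imaginary on both slits. Hence $u=0$ on $[b,\infty)$, and $u=-\pi b/2=-\ln L$ on $(-\infty,0]$.

In the upper half-plane the root equals $-j(1-b/(2\xi))+O(|\xi|^{-2})$ at infinity. Together with conjugate symmetry, this shows that $u(z)-|\Im z|$ is bounded on $\mathcal O$.

Thus $\ln|\phi|-u$ is subharmonic and bounded above. Its boundary values are at most $\ln L$ on $(-\infty,-cL]$ and at most $0$ elsewhere.

Let $0<x<b$. The harmonic measure of $(-\infty,-cL]$ at $x$ is at most its value in the larger domain $\mathbb C\setminus(-\infty,0]$. That value is $(2/\pi)\arctan\sqrt{x/(cL)}$. The maximum principle now gives
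$$\ln|\phi(x)|\le u(x)+o(1),\qquad 0<x<b .$$

Fix $0<\epsilon<1$. For $0<x\le(1-\epsilon)b$ we have $u(x)\le-\tfrac23\epsilon^{3/2}b$. Hence $Y\to0$ uniformly on an interval of length $(1-\epsilon)b/L$ inside each edge of $\mathcal B$. By (11),
$$(1+o(1))\Delta\ge\frac{2(1-\epsilon)b}{2\pi L}=(1-\epsilon)\frac{2}{\pi^2}\frac{\ln L}{L}.$$
Since $d<d_L$ and $\epsilon$ were arbitrary, (a) follows. ∎

## Appendix B: Proof of Theorem 4(b) and (c)

*The null polynomial.* Take $\Omega=(-\pi\tau,\pi\tau)$. Null sequences have integer entries, and $\Phi_n$ is irreducible. So if one primitive $n$th root of unity occurs in a null sequence, they all do. This requires $e^{2\pi j/n}$ to lie outside $\Omega$, that is, $2\le n\le2/\tau$. Since $2/\tau$ is not an integer, $A$ has no zero on the closed passband.

Let $\tau'<\tau$ be close enough to $\tau$ that $K\subset[-\pi\tau',\pi\tau']$. Consider an error sequence whose squared distance at bandwidth $\tau'$ is at most $\tau$. By Lemma 2, $\|a\star e\|_1$ is bounded. So $|E|^2\le\Lambda$ on the closed passband, for a constant $\Lambda$. Therefore
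$$d_{\min}^2(\tau')\ge d_{\min}^2(\tau)-\Lambda(\tau-\tau'). \tag{12}$$

Under the hypothesis of (c), inequality (12) holds with $\Lambda=1$. In view of part (a), it suffices to deduce from (12) that
$$d_L^2\ge d_{\min}^2(\tau)-\Lambda\Big(\frac2{\pi^2}+o(1)\Big)\frac{\ln L}{L}. \tag{13}$$

*A nearly one-sided bandlimited density.* Fix $0<\epsilon<1$. Choose an integer $\nu\ge10/\epsilon$ so large that
$$\int_{-1}^1(1-\xi^2)^{2\nu-2}d\xi\le(1+\epsilon)^2\int_{-1}^1(1-\xi^2)^{2\nu}d\xi .$$
Constants below may depend on $\epsilon$, except those in $O(\epsilon)$. For a large integer $n$, put $\eta=(1+\epsilon)\ln n/(2(\pi-\epsilon))$ and
$$\psi(\xi)=(1-\xi^2)^\nu\Big(\frac{1+\xi}{1-\xi}\Big)^{-j\eta},\qquad\phi(x)=\int_{-1}^1e^{jx\xi/2}\psi(\xi)\,d\xi .$$
The phase of $\psi$ is the one that diagonalizes the finite Hilbert transform [17].

Let $b=|\phi|^2/\int|\phi|^2$. This is a probability density on $\mathbb R$ whose Fourier transform vanishes outside $(-1,1)$. By Plancherel's identity the normalizer does not depend on $\eta$, and
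$$\int x^2b\,dx=\frac{4\int|\psi'|^2}{\int|\psi|^2}\le16(1+\epsilon)^2\eta^2+O(1).$$
For large $n$ it follows that
$$\int|x|\,b\,dx\le\big(2/\pi+O(\epsilon)\big)\ln n. \tag{14}$$

For $x\le0$, move the contour to the bounded circular arc from $-1$ to $1$ on which $\arg\frac{1+\xi}{1-\xi}=-(\pi-\epsilon)$. This arc lies in the lower half-plane, so $|e^{jx\xi/2}|\le1$ on it. Also $|\psi|=O(e^{-(\pi-\epsilon)\eta})$ there. The same bound follows for $\phi$ and $\phi'$, so
$$b(x)+|b'(x)|=O(n^{-1-\epsilon}),\qquad x\le0 .$$

For all $x\neq0$, integrating by parts $\nu$ times gives $|\phi|+|\phi'|=O((\eta/|x|)^\nu)$.

Put $X=n^{\epsilon/2}$, and let $\tilde b$ be the restriction of $b$ to the complement of $[0,X]$. Use the contour estimate on $[-X,0]$ and the last estimate on $|x|\ge X$. They show that the integral and the total variation of $\tilde b$ are both $O(n^{-1-\epsilon/2})$, and that $\int|x|\tilde b\,dx=O(1)$.

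*The design.* Define
$$R(\omega)=\int_0^Xb(x)\,\mathbf 1\{|\omega|\le\pi\tau-x/n\}\,dx .$$
Then $0\le R\le|H|^2$, and $R\ge1/2$ on $K$ for large $n$. So the constant $\gamma$ in Lemma 3 can be chosen independently of $n$. By (12) and (14),
$$d_R^2\ge\int_0^Xb(x)\,d_{\min}^2\Big(\tau-\frac{x}{\pi n}\Big)dx\ge d_{\min}^2(\tau)-\Lambda\Big(\frac2{\pi^2}+O(\epsilon)\Big)\frac{\ln n}{n}. \tag{15}$$

Next define
$$c_k=\int_{\mathbb R}b(x)\frac{\sin((\pi\tau-x/n)k)}{\pi k}\,dx ,$$
with the limiting value at $k=0$. Since $b$ is bandlimited, $c_k=0$ for $|k|\ge n$. Also $\|c\|_1=O(\ln n)$.

The difference $c_k-r_k$ is the same integral with $\tilde b$ in place of $b$. The bounds on $\tilde b$ give $c_0-r_0=O(1/n)$ and
$$|c_k-r_k|=O(n^{-1-\epsilon/2})\,\frac{\min(1,n/|k|)}{|k|},\qquad k\ne0 .$$
Summing over $k$ gives $\|c-r\|_1=O(1/n)$.

Let $\Gamma$ be a smooth even function equal to $|A|^{-2}$ on the passband, and put $T^\circ=R\Gamma$. Then $T^\circ\ge0$ and $R=|A|^2T^\circ$.

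Truncating the Fourier series of $\Gamma$ at degree $\lfloor\sqrt n\rfloor$ has $\ell^1$ error $O(n^{-2})$. Multiply this truncation by the transform of $c$, and add a constant of order $1/n$. The result is a trigonometric polynomial $T>0$ of degree at most $n+\sqrt n$ with $\|t-t^\circ\|_1=O(1/n)$.

Lemma 3 now applies with $\theta=O(1/n)$. We can choose $n=L-O(\sqrt L)$ so that the target has at most $L$ taps. Then $d_L^2\ge d_R^2-O(1/L)$. Since $\epsilon$ was arbitrary, (15) gives (13). ∎

## References

[1] D. D. Falconer and F. R. Magee, "Adaptive channel memory truncation for maximum likelihood sequence estimation," *Bell Syst. Tech. J.*, vol. 52, 1973.

[2] R. Venkataramani and M. F. Erden, "*A posteriori* equivalence: A new perspective for design of optimal channel shortening equalizers," arXiv:0710.3802, 2007.

[3] F. Rusek and A. Prlja, "Optimal channel shortening for MIMO and ISI channels," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

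[4] J. E. Mazo, "Faster-than-Nyquist signaling," *Bell Syst. Tech. J.*, vol. 54, 1975.

[5] Z. Zhang, G. M. Guvensen, M. Yuksel, and H. Yanikomeroglu, "Achievable information rate for FTN under a reduced complexity BCJR receiver," arXiv:2611.20243, 2026.

[6] G. D. Forney, Jr., "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[7] G. J. Foschini, "Performance bound for maximum-likelihood reception of digital data," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[8] A. D. Wyner, "Upper bound on error probability for detection with unbounded intersymbol interference," *Bell Syst. Tech. J.*, vol. 54, 1975.

[9] S. Verdú, "Maximum likelihood sequence detection for intersymbol interference channels: A new upper bound on error probability," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[10] J. E. Mazo and H. J. Landau, "On the minimum distance problem for faster-than-Nyquist signaling," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

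[11] A. Borichev, M. Sodin, and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," arXiv:1701.03407, 2017.

[12] O. Ordentlich and U. Erez, "Cyclic-coded integer-forcing equalization," arXiv:1012.5553, 2010.

[13] M. Fekete, "Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten," *Math. Z.*, vol. 17, 1923.

[14] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[15] R. Lupas and S. Verdú, "Linear multiuser detectors for synchronous code-division multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] W. Koppelman and J. D. Pincus, "Spectral representations for finite Hilbert transformations," *Math. Z.*, vol. 71, 1959.
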